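# LINTEL: How much public data semi-private learning needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinto, Hu, Yang and Sanyal studied semi-private learning of halfspaces that have margin $\gamma$ and lie close to the top $k$ principal components of the data. We determine, up to logarithmic factors, which pairs of private labelled and public unlabelled sample sizes suffice for this problem in high dimension. For a well-aligned separator, we reduce their labelled bound from $\sqrt k/(\alpha\epsilon\gamma)$ to $k/(\alpha\epsilon)$, divide their public bound by $k^2$, and obtain pure differential privacy. We also find the price of every smaller public sample, including an empty one. For small target error, public data turns out to be unnecessary. A polynomial-time variant keeps the savings in public data. Our lower bound applies to all learners, and shows that the original theorem needs a stronger alignment condition than it states.

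## 1 Introduction

Differential Privacy (DP) [1] protects the individuals in a training set, but increases the amount of data needed for learning. Semi-private learning [2, 3] offsets this cost with a public unlabelled sample. Such a sample must resemble the sensitive data and is therefore hard to obtain. It is important to know how much of it is needed.

Pinto et al. [4] consider distributions with a separator of margin $\gamma$ whose projection on the top $k$ principal components has norm at least $1-\xi$. Their algorithm, PILLAR, estimates these components from public data and trains a private classifier on the projected examples. For error $\alpha$, failure probability $\beta$, privacy $(\epsilon,\delta)$ and eigengap $\Delta$, their main theorem states the labelled and public sample sizes

$$
n=\tilde O\Big(\frac{\sqrt k}{\alpha\epsilon\gamma(1-\xi-0.1\gamma)}\Big),\qquad m=O\Big(\frac{\log(2/\beta)}{\gamma^2\Delta^2}\Big).\tag{1}
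$$

The margin alone allows $n=\tilde O(1/(\alpha\epsilon\gamma^2))$ with $m=0$ [5]. To our knowledge, the optimal trade-off between $n$ and $m$ has not been determined.

Our contributions are as follows.

- **Smaller samples of both kinds.** We give an algorithm, LINTEL, that is $(\epsilon,0)$-DP with $n=\tilde O((k+\xi/\gamma^2)/(\alpha\epsilon))$ and $m=\tilde O(1/(\gamma\Delta k)^2)$.
- **Learning without public data.** Under $(\epsilon,\delta)$-DP, the algorithm can extract the low-rank structure from the private sample, with no dependence on the ambient dimension.
- **A matching lower bound for every $m$.** It holds for improper and computationally unbounded learners. It also shows that (1) fails when $\xi$ is a constant and $\gamma\sqrt k$ is small.

## 2 Semi-Private Learning

### 2.1 Definitions

Two datasets are neighbours if one is obtained from the other by replacing one example. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all neighbours $S,S'$ and all events $E$.

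**Definition 1.** An $(\alpha,\beta,\epsilon,\delta)$-*semi-private learner* on a family $\mathcal D$ receives $n$ labelled and $m$ unlabelled examples and has two properties.

- For every fixed unlabelled sample, it is $(\epsilon,\delta)$-DP in the labelled sample.
- If the samples are drawn i.i.d. from some $D\in\mathcal D$ and its marginal, then with probability at least $1-\beta$ it returns a classifier of error at most $\alpha$ on $D$.

Throughout, $\alpha,\beta,\gamma,\Delta,\epsilon\in(0,1]$ and $\delta<1/2$. The letters $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $1/(\alpha\beta\gamma\Delta\epsilon\delta)$, with $\delta$ omitted for pure DP.

### 2.2 LINTEL: Learning Through Spectral Sketches

The algorithm has a working rank $r$, which may exceed $k$. It applies a Lipschitz filter to the empirical second-moment matrix and keeps a random sketch of the result. A second sketch captures the part of the separator that the filter misses. Let

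$$
L=\log\frac{16n}{\beta\gamma\Delta\delta},\qquad q=\lceil C_0rL\rceil,
$$

where $\delta$ is omitted for pure DP and $C_0$ is a large absolute constant. By appending zero coordinates, we may assume that the ambient dimension $d$ exceeds $r$.

**Algorithm 1 (LINTEL).**

1. In *public mode*, let $S_1$ be the public sample and $S_2$ the labelled sample. In *private mode*, split the labelled sample into halves $S_1,S_2$. Put $M=|S_1|$.
2. Form $\hat\Sigma=\frac1M\sum_{x\in S_1}xx^\top$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$.
3. In public mode, set $\tau=\hat\lambda_{r+1}$ and $\sigma=0$. In private mode, set $\tau=\hat\lambda_{r+1}+\Delta/16+\mathrm{Lap}(2/(\epsilon M))$ and $\sigma=\gamma\sqrt r$.
4. Let $F=f(\hat\Sigma)$, where $f(t)=\min\{1,\max\{0,8(t-\tau)/\Delta\}\}$ is applied to the eigenvalues.
5. Draw $\Omega,G,H\in\mathbb R^{q\times d}$ with independent $\mathcal N(0,1/q)$ entries, and define
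$$\Phi x=\big((\Omega F+\sigma G)x,\;Hx\big)\in\mathbb R^{2q}.$$
6. Choose $\hat v$ from a $\gamma/20$-net of the radius-3 ball in $\mathbb R^{2q}$. Use the $\epsilon$-DP exponential mechanism [6] with loss $\#\{(x,y)\in S_2:y\langle v,\Phi x\rangle\le0\}$.
7. Return the halfspace with normal vector $\Phi^\top\hat v$.

## 3 Theoretical Results

We first specify the family of distributions, then state the upper and lower bounds and compare them with earlier work. The proofs are in Appendix A.

### 3.1 Problem setting

Instances are unit vectors in $\mathbb R^d$ and labels lie in $\{-1,1\}$. Let $\Sigma=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $P_k$ project onto its top $k$ eigenvectors. We use the family of [4], with the eigengap made explicit.

**Definition 2 (Large margin low rank distributions).** The family $\mathcal D(k,\gamma,\xi,\Delta)$ consists of the distributions with $\lambda_k-\lambda_{k+1}\ge\Delta$ for which some unit vector $w$ satisfies

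$$
y\langle w,x\rangle\ge\gamma\ \text{ almost surely},\qquad \|P_kw\|\ge1-\xi .
$$

Since $\operatorname{tr}\Sigma=1$, we have $k\Delta\le1$. The second condition gives $\|(I-P_k)w\|^2\le2\xi$. Two quantities govern the problem:

$$
K=k+\frac{\xi}{\gamma^2},\qquad N(r)=\frac1{\gamma^2\Delta r}+\frac1{\gamma^2\Delta^2r^2}.
$$

Informally, $K$ dimensions must be learnt from labels even when the marginal is known, and $N(r)$ unlabelled points reduce the problem to $r$ dimensions.

### 3.2 Private and public sample complexity analysis

**Theorem 1 (Upper bound).** Let $r$ be an integer with $K\le r\le\gamma^{-2}$. On $\mathcal D(k,\gamma,\xi,\Delta)$, in every dimension $d$, the following hold.

**(a)** Public mode is an $(\alpha,\beta,\epsilon,0)$-semi-private learner if
$$n\ge \frac{CL^2r}{\alpha\epsilon},\qquad m\ge CL\,N(r).$$

**(b)** For $\delta>0$, private mode is an $(\alpha,\beta,\epsilon,\delta)$-semi-private learner with $m=0$ if
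$$n\ge \frac{CL^2r}{\alpha\epsilon}+CL\Big(N(r)+\frac1{\epsilon\gamma\Delta}\Big).$$

**(c)** For $\delta>0$, both modes have polynomial-time $(\epsilon,\delta)$-DP variants. They need the same conditions, with the term $CL^2r/(\alpha\epsilon)$ replaced by
$$\tilde O\Big(\frac{\min\{\sqrt r/\gamma,\ r^{3/2}\}}{\alpha\epsilon}\Big).$$

There are thus three ways to learn: use public mode, use private mode, or use the margin alone as in [5]. The next theorem shows that, up to logarithmic factors, nothing improves on the best of the three.

**Theorem 2 (Lower bound).** Suppose that
$$k\ge2,\quad \gamma\le\tfrac13,\quad \xi\in[0,1],\quad \Delta\le\tfrac1{8k},\quad d\ge k+\gamma^{-2},\quad \alpha\le\tfrac1{256},\quad \beta\le\tfrac14,\quad \delta\le\epsilon\gamma .$$
Consider any $(\alpha,\beta,\epsilon,\delta)$-semi-private learner on $\mathcal D(k,\gamma,\xi,\Delta)$ with sample sizes $n,m$, and put $r=10^8\alpha\epsilon n$. If $r<\gamma^{-2}$, then $r\ge K$ and
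$$
m\ge10^{-6}N(r)\qquad\text{or}\qquad n\ge10^{-4}\Big(N(r)+\frac1{\epsilon\gamma\Delta}\Big).
$$

**Corollary 3 (The full trade-off).** Assume the conditions of Theorem 2 and $\delta>0$. For every $m\ge0$, the smallest sufficient number of private labelled examples is

$$
n^\star(m)=\tilde\Theta\left(\frac1{\alpha\epsilon}\min\Big\{\frac1{\gamma^2},\ \ k+\frac\xi{\gamma^2}+\min\{A(m),B\}\Big\}\right),
$$

where $A(0)=\infty$ and

$$
A(m)=\frac1\Delta\Big(\frac1{\gamma^2m}+\frac1{\gamma\sqrt m}\Big),\qquad
B=\frac{\alpha}{\gamma\Delta}+\Big(\frac{\alpha\epsilon}{\gamma^2\Delta}\Big)^{1/2}+\Big(\frac{\alpha\epsilon}{\gamma^2\Delta^2}\Big)^{1/3}.
$$

**When public data helps.** If $B\le K$, even unlimited public data saves only logarithmic factors. With the other parameters fixed, this holds for all sufficiently small $\alpha$.

For an example where it does help, take $k,\Delta,\epsilon$ constant, $\xi=0$ and $\alpha=\gamma$. The bound (1) is then $n\approx m\approx\gamma^{-2}$, and that of [5] is $n\approx\gamma^{-3}$. Up to logarithms, the true value is

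$$
n^\star(m)\approx\begin{cases}\gamma^{-3/2}&m\le\gamma^{-3/2},\\ \gamma^{-3}/m&\gamma^{-3/2}\le m\le\gamma^{-2},\\ \gamma^{-1}&m\ge\gamma^{-2}.\end{cases}
$$

### 3.3 Comparison with existing theoretical results and discussion

The table assumes $\xi\le k\gamma^2\le1/2$ and omits logarithms. Our rows take $r=2k$ and use $N(2k)\le1/(\gamma\Delta k)^2$.

| Learner | Private labelled | Public unlabelled | Pure DP | Polynomial time |
|---|---|---|---|---|
| Generic [2, 3] | $d/(\alpha\epsilon)$ | $d/\alpha$ | yes | no |
| Random projection [5] | $1/(\alpha\epsilon\gamma^2)$ | $0$ | no | yes |
| PILLAR, as stated in [4] | $\sqrt k/(\alpha\epsilon\gamma)$ | $(\gamma\Delta)^{-2}$ | no | yes |
| Theorem 1(c) | $\min\{\sqrt k/\gamma,k^{3/2}\}/(\alpha\epsilon)$ | $(\gamma\Delta k)^{-2}$ | no | yes |
| Theorem 1(a) | $k/(\alpha\epsilon)$ | $(\gamma\Delta k)^{-2}$ | yes | no |
| Theorem 1(b) | $k/(\alpha\epsilon)+(\gamma\Delta k)^{-2}+(\epsilon\gamma\Delta)^{-1}$ | $0$ | no | no |

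**The dependence on $\xi$ in PILLAR.** The June 2023 version of [4] asserts (1) for all $\xi<1-\gamma/10$. Take $k=2$, $\xi=\epsilon=1/2$ and $\delta=\gamma/2$, with $\alpha,\beta,\Delta$ small constants. Then (1) gives $n=\tilde O(1/\gamma)$, whereas Theorem 2 requires $n=\Omega(1/\gamma^2)$ for any amount of public data. The gap in their proof is a step that treats vectors orthogonal to $w$ as remaining orthogonal after both are projected. Our upper bound recovers their labelled sample size when $\xi=O(\gamma\sqrt k)$.

**Dimension reduction based private algorithms.** Nguyen, Ullman and Zakynthinou [5] combine a random projection with either the exponential mechanism or private convex optimisation. Our use of $H$ and our final stage follow them. Ullah et al. [7] project onto the span of public data for convex generalised linear models. Thaker et al. [8] study private regression in a publicly estimated subspace, and prove a lower bound for two-stage algorithms. The exponent $3/2$ in Theorem 1(c) comes from applying the solver of Ene et al. [9] to our features.

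**Private PCA.** Releasing a principal subspace privately needs a number of samples polynomial in $d$ in general [10]. Dimension-free results use a strong multiplicative eigengap [11, 12]. Our sketch need not be close to the principal subspace, since it only has to preserve inner products with typical examples. It builds on the randomised range finder [13] and its noisy version due to Hardt and Roth [14]. Filtering before sketching is what lets us tolerate a heavy spectral tail.

**Lower bounds.** The bound $r\ge K$ adapts a standard direct-sum argument, used for margin halfspaces by Ghazi et al. [15]. The trade-off uses fingerprinting [16, 17], which has previously been applied with public samples [7, 18, 19]. The difficulty here is that fingerprinting varies a parameter continuously, whereas the margin forbids a test point from crossing the decision boundary. We remove each test point during its crossing, in a way that leaves $\Sigma$ unchanged. When the public sample is large enough to notice the removal, a coupling argument applies instead.

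## 4 Conclusion

We have characterised the private and public sample sizes needed to learn large margin low rank distributions in high dimension, up to logarithmic factors. Two questions are not settled here. First, Step 6 takes time exponential in $\tilde O(r)$, and our polynomial-time variant loses a factor $\min\{\sqrt r,1/(\gamma\sqrt r)\}$ in the labelled term. Second, private mode needs $\delta>0$, so we do not determine the trade-off under pure DP when public data is scarce.

## A Proofs

### A.1 Standard tools

**(T1) Matrix Bernstein** [20, Theorem 7.7.1]. Let $X_i$ be independent, centred symmetric matrices with $\lambda_{\max}(X_i)\le1$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+1/3$,
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_i X_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+t/3}\Big).$$

**(T2) Vector Bernstein** [21]. Let $Y_i$ be independent, centred Euclidean vectors with $\|Y_i\|\le R$ and $\sum_i\mathbb E\|Y_i\|^2\le V$. For $p\ge2$, we have $(\mathbb E\|\sum_i Y_i\|^p)^{1/p}\le C(\sqrt{pV}+pR)$.

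**(T3) Gaussian matrices.** Let $H$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries.

- For a fixed matrix or vector $Z$, $\mathbb P[\|HZ\|_F>2\|Z\|_F]\le e^{-q/2}$.
- For fixed $z,x$ and $t\in(0,1)$, $\mathbb P\big[|\langle Hz,Hx\rangle-\langle z,x\rangle|>t\|z\|\|x\|\big]\le4e^{-qt^2/8}$.
- If $U$ has $r\le q/16$ orthonormal columns, the least singular value of $HU$ is at least $1/2$, except with probability $e^{-q/32}$.

**(T4) Relative VC bound** [22]. Draw at least $C(p\log(2/\alpha)+\log(4/\beta))/\alpha$ i.i.d. labelled examples in $\mathbb R^p$. With probability $1-\beta/4$, every halfspace of empirical error at most $\alpha/2$ has error at most $\alpha$.

**(T5) Noisy SGD** [23, Theorem 2.4]. Consider $n$ convex $\ell$-Lipschitz losses on a ball of radius $R$ in $\mathbb R^p$. A polynomial-time $(\epsilon,\delta)$-DP algorithm has expected excess total loss at most $(\ell R\sqrt p/\epsilon)\operatorname{polylog}(n/\delta)$.

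**(T6) Private rescaled Perceptron** [9, Theorem 2, positive-margin case]. There is a polynomial-time $(\epsilon,\delta)$-DP algorithm that takes nonzero private rows $z_i\in\mathbb R^p$ and a public $\omega>0$, with the following guarantee. If some unit $v$ has $\langle v,z_i\rangle\ge\omega\|z_i\|$ for all $i$, then with probability $1-\beta$ the output $\hat v$ has $\langle\hat v,z_i\rangle\le0$ for at most $(p^{3/2}/\epsilon)\operatorname{polylog}(2p/(\omega\beta\delta))$ rows. The result is stated for adding or removing a row. Running it with $(\epsilon/2,\delta/4)$ covers replacement.

### A.2 Proof of Theorem 1

In both modes $M\ge CL\,N(r)$. Since $\gamma^2r\le1$, this implies

$$M\ge CL/\Delta,\qquad M\ge CL/(r\Delta^2).\tag{2}$$

We first show that little of $P_kw$ falls on the small empirical eigenvalues.

**Lemma 4.** Let $Q$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue at most $\hat\lambda_{r+1}+\Delta/4$. With probability at least $1-\beta/8$, we have $\|QP_kw\|\le\gamma\sqrt r$.

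*Proof.* Write $\lambda=\lambda_k\ge\Delta$. Let $g=\lambda/4$ if $\lambda\ge2/r$, and $g=\Delta/4$ otherwise. In either case,

$$\frac{\lambda}{g^2}\le\frac{16}\Delta+\frac{32}{r\Delta^2}\le32\gamma^2r\,N(r).\tag{3}$$

We claim that, with probability at least $1-\beta/16$,

$$\hat\lambda_{r+1}+\Delta/4\le s:=\lambda-g.\tag{4}$$

If $\lambda\ge2/r$, this follows from $\operatorname{tr}\hat\Sigma=1$, which gives $\hat\lambda_{r+1}\le1/r\le\lambda/2$.

Otherwise, put $\bar x=(I-P_k)x$ and $\bar\Sigma=\mathbb E[\bar x\bar x^\top]$. Apply (T1) to $X_i=\bar x_i\bar x_i^\top-\bar\Sigma$ with $t=M\Delta/2$. As $\mathbb EX_i^2\preceq\bar\Sigma$, we may take $V=M(\bar\Sigma+\lambda ee^\top)$, where $e$ is the $k$th eigenvector of $\Sigma$. Then $\|V\|=M\lambda$ and $\operatorname{tr}V\le M$. By (2), $M\Delta\ge M\Delta^2/\lambda\ge CL/2$. So $t$ is admissible, and the failure probability is at most $(4/\Delta)\exp(-M\Delta^2/(10\lambda))\le\beta/16$. On the complementary event, the min-max principle gives
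$$\hat\lambda_{r+1}\le\hat\lambda_{k+1}\le\|(I-P_k)\hat\Sigma(I-P_k)\|\le\lambda_{k+1}+\Delta/2\le\lambda-\Delta/2.$$
This proves (4).

Let $E=\hat\Sigma-\Sigma$ and $u_j=\Sigma^{-j}P_kw$, with the inverse taken on the range of $P_k$. Then $u_{j-1}=\hat\Sigma u_j-Eu_j$. Since $Q$ commutes with $\hat\Sigma$, (4) gives
$$\|Qu_{j-1}\|\le s\|Qu_j\|+\|Eu_j\|.$$
Iterating, and using $s^j\|u_j\|\le(s/\lambda)^j\to0$, we obtain
$$\|QP_kw\|\le Z:=\sum_{j\ge1}s^{j-1}\|Eu_j\|.$$

The number $s$ and the vectors $u_j$ are deterministic. The vector $(xx^\top-\Sigma)u_j$ has norm at most $2\lambda^{-j}$ and second moment at most $u_j^\top\Sigma u_j\le\lambda^{1-2j}$. By (T2), Minkowski's inequality and (2),
$$(\mathbb EZ^L)^{1/L}\le C\Big(\sqrt{\frac{L\lambda}M}+\frac LM\Big)\sum_{j\ge1}s^{j-1}\lambda^{-j}\le\frac{2C}{g}\sqrt{\frac{L\lambda}M}.$$
By (3), this is at most $\gamma\sqrt r/3$ once $M/(LN(r))$ is a large enough constant. Markov's inequality gives $\mathbb P[Z>\gamma\sqrt r]\le3^{-L}\le\beta/16$. ∎

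Next we show that the sketch retains the margin.

**Lemma 5.** With probability at least $1-\beta/2$, there is $v\in\mathbb R^{2q}$ with $\|v\|\le3$ such that every $(x,y)\in S_2$ satisfies $y\langle v,\Phi x\rangle\ge\gamma/2$ and $\|\Phi x\|\le5$.

*Proof.* We have $\hat\lambda_{r+1}\le\tau\le\hat\lambda_{r+1}+\Delta/8$ always in public mode, and except with probability $e^{-\epsilon M\Delta/32}\le\beta/8$ in private mode. Fix $S_1,S_2,\tau$ for which this and the conclusion of Lemma 4 hold.

Let the columns of $U$ be the top $r$ eigenvectors of $\hat\Sigma$. Then $F=UU^\top F$, $0\preceq F\preceq I$ and $I-F=(I-F)Q$. The residual $z=(I-F)w$ therefore satisfies $\|z\|\le1$. Since $\xi\le\gamma^2r$, it also satisfies
$$\|z\|\le\|QP_kw\|+\sqrt{2\xi}\le3\gamma\sqrt r.$$

Suppose that $W=\Omega U$ has least singular value at least $1/2$. Define
$$v_1=W(W^\top W)^{-1}U^\top w,\qquad v=(v_1,Hz).$$
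Then $\|v_1\|\le2$ and $W^\top v_1=U^\top w$. It follows that $\langle v_1,\Omega Fx\rangle=\langle U^\top w,U^\top Fx\rangle=\langle Fw,x\rangle$, and so
$$\langle v,\Phi x\rangle-\langle w,x\rangle=\sigma\langle v_1,Gx\rangle+\big(\langle Hz,Hx\rangle-\langle z,x\rangle\big).$$

Given $\Omega$, the first term is a centred Gaussian of variance at most $4\gamma^2r/q$. For the second term, use (T3) with $t=1/(12\sqrt r)$. Each term is at most $\gamma/4$ in absolute value, except with probability $4e^{-cq/r}$.

By (T3), each of $\|Hz\|,\|\Omega Fx\|,\|Gx\|,\|Hx\|$ is at most $2$, except with probability $e^{-q/2}$. As $\sigma\le1$, this gives $\|v\|\le\sqrt8$ and $\|\Phi x\|\le\sqrt{20}$. A union bound over $S_2$, together with the event on $W$, costs at most $Cne^{-cC_0L}\le\beta/4$. ∎

**Privacy guarantee.** For every fixed $\Phi$, Step 6 is $\epsilon$-DP in $S_2$. This settles public mode. In private mode, $S_1$ and $S_2$ are disjoint, so it suffices to show that $\Phi$ is $(\epsilon,\delta)$-DP in $S_1$.

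Fix arbitrary neighbours, with matrices $\hat\Sigma$ and $\hat\Sigma'$. Their difference has operator norm at most $1/M$ and Frobenius norm at most $\sqrt2/M$. By Weyl's inequality, $\tau$ is $\epsilon/2$-DP.

Now fix $\tau$. Let $(\mu_i,e_i)$ and $(\mu_j',e_j')$ be the eigenpairs of the two matrices. Since $f$ is $8/\Delta$-Lipschitz,
$$\|F-F'\|_F^2=\sum_{i,j}\big(f(\mu_i)-f(\mu'_j)\big)^2\langle e_i,e_j'\rangle^2\le\frac{64}{\Delta^2}\|\hat\Sigma-\hat\Sigma'\|_F^2 .$$
By (T3), $\|\Omega(F-F')\|_F\le23/(\Delta M)$, except on a set of $\Omega$ of probability $e^{-q/2}\le\delta/2$.

The entries of $\sigma G$ have standard deviation $\gamma\sqrt{r/q}$. Since $M\ge CL/(\epsilon\gamma\Delta)$,
$$\gamma\sqrt{r/q}>\frac{23}{\Delta M}\cdot\frac{\sqrt{2\log(2.5/\delta)}}{\epsilon/2}.$$
For every non-exceptional $\Omega$, the Gaussian mechanism thus makes the two sketches $(\epsilon/2,\delta/2)$-indistinguishable. Adding the exceptional probability and composing with $\tau$ gives $(\epsilon,\delta)$-DP.

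**Accuracy guarantee.** The net can be chosen with at most $(121/\gamma)^{2q}$ points. On the event of Lemma 5, the net point nearest to $v$ has margin at least $\gamma/2-5\gamma/20>0$ on $S_2$. With probability $1-\beta/4$, the exponential mechanism then makes at most
$$\frac2\epsilon\Big(2q\log\frac{121}\gamma+\log\frac4\beta\Big)\le\frac{\alpha|S_2|}2$$
errors. The map $\Phi$ is independent of $S_2$, and $\log(2/\alpha)\le L$ because $n\ge1/\alpha$. Hence (T4) applies with $p=2q$. The total failure probability is at most $\beta$, which proves (a) and (b).

**Polynomial running time.** Only Step 6 needs replacing. We first clip each $\Phi x$ to norm $5$, which changes nothing on the event of Lemma 5. We then use whichever of two procedures has the smaller bound.

The first applies (T5) to the loss $\max\{0,1-2y\langle v,\Phi x\rangle/\gamma\}$ on the radius-3 ball. This loss is $10/\gamma$-Lipschitz and dominates the 0-1 loss. On the event of Lemma 5, its empirical minimum is zero. Split half of the privacy budget over $\lceil\log_2(8/\beta)\rceil$ runs. Spend the other half on selecting a run by the exponential mechanism with the 0-1 loss. By Markov's inequality, the result makes $\tilde O(\sqrt r/(\gamma\epsilon))$ errors with probability $1-\beta/4$.

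The second applies (T6) to the rows $y\Phi x$, which are almost surely nonzero, with $\omega=\gamma/30$. It makes $\tilde O(r^{3/2}/\epsilon)$ errors with probability $1-\beta/4$.

Both procedures are $(\epsilon,\delta)$-DP in $S_2$. Since $\min\{\sqrt r/\gamma,r^{3/2}\}\ge r$, the sample in (c) is large enough for (T4), and we conclude as before. ∎

### A.3 Proof of Theorem 2

Fix a learner, and let $h$ denote its $\{\pm1\}$-valued output. Both constructions below use two observations.

**Coupling.** Suppose that we change the law of the whole public sample by $\eta'$ in total variation, and the law of a single private example by $\eta$. Then, for every $x$,

$$\mathbb Eh(x)\text{ changes by at most }2\eta'+6\epsilon n\eta.\tag{5}$$

Indeed, one replacement changes the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. The private samples can be coupled to differ in $n\eta$ positions on average. This argument does not require the distributions to belong to $\mathcal D$.

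**Accuracy.** Suppose that a distribution in the family has $J'\le J$ distinct *test points* $v_j$, each with mass at least $16\alpha/J$ and label $\theta_j$. A hypothesis of error at most $\alpha$ mislabels at most $J/16$ of them. The expected number mislabelled is therefore at most $J/16+J'/4$, which gives

$$\sum_j\theta_j\,\mathbb Eh(v_j)\ge J'/2-J/8.\tag{6}$$

Below, $e_0,f_1,\dots,f_{k-1},e_1,\dots,e_J$ are orthonormal. They exist because $J\le\gamma^{-2}$.

#### A.3.1 Labels needed when the marginal is known

**Lemma 6.** For every $m$, we have $\alpha\epsilon n\ge\min\{\gamma^{-2},K\}/2304$.

*Proof.* Let $J=\lfloor\min\{1/(9\gamma^2),\max\{k-1,\xi/\gamma^2\}\}\rfloor$. Then $J\ge1$ and $J\ge\min\{\gamma^{-2},K\}/18$. For $j\le J$, put $v_j=f_j$ if $J\le k-1$, and $v_j=e_j$ otherwise.

For $\theta\in\{\pm1\}^J$, give each example $(v_j,\theta_j)$ mass $16\alpha/J$. Spread the remaining mass uniformly over the points $(e_0\pm f_i)/\sqrt2$, with label $+1$. Since $J\gamma^2\le1/9$, the unit vector
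$$w=\sqrt{1-J\gamma^2}\,e_0+\gamma\sum_j\theta_jv_j$$
has margin at least $\gamma$.

The matrix $\Sigma$ is diagonal, with entries at least $7/(16k)$ on $e_0,f_1,\dots,f_{k-1}$. If $J\le k-1$, the other entries vanish and $P_kw=w$. If $J\ge k$, the other entries are at most $1/(8k)$. In that case $J\le\xi/\gamma^2$, so $\|P_kw\|\ge1-J\gamma^2\ge1-\xi$. Thus all these distributions belong to the family.

Let $\Gamma_j$ be the value of $\mathbb Eh(v_j)$ at $\theta_j=1$ minus its value at $\theta_j=-1$, with the other coordinates fixed. Averaging (6) over uniform $\theta$ shows that the mean of $\Gamma_j$ over $j$ and $\theta$ is at least $3/4$. The marginal does not depend on $\theta$, so (5) gives $\Gamma_j\le96\alpha\epsilon n/J$. Hence $\alpha\epsilon n\ge J/128$. ∎

#### A.3.2 Hiding the labels in the top eigenvector

Let $J$ be a power of two with

$$\max\{k,8\}\le J\le\frac1{3600\gamma^2}.\tag{7}$$

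Define
$$a=3\gamma\Delta,\qquad t=4\gamma,\qquad \rho=\frac{1-2k\Delta}{J+k},\qquad p=\rho+2\Delta,\qquad\kappa=\frac{a^2J}{p}.$$
Then $1/(4J)\le\rho\le1/J$ and $p\le1/4$. From $p\ge(\Delta+1/J)/4$ and $p\ge2\Delta$ we obtain

$$\kappa\le36/N(J),\qquad\kappa\le\Delta/800.\tag{8}$$

Let $s$ be the smallest power of two with $s\ge\max\{1,(4aJ/p)^2\}$. Since $(4aJ/p)^2\le36\gamma^2J^2\le J$, the number $s$ divides $J$. Partition $\{1,\dots,J\}$ into blocks of size $s$, and put $b=2aJ/(p\sqrt s)\le1/2$. Then

$$\frac{ps}J\,b^2=4\kappa,\qquad\frac{ps}J\,b=2a\sqrt s\le2a+12\kappa.\tag{9}$$

The last inequality holds because either $s=1$ or $s<2(4aJ/p)^2$.

For a unit vector $v\perp e_0$, let $T(v)$ be the uniform distribution on the two examples $(te_0\pm\sqrt{1-t^2}\,v,\,+1)$. For $\theta\in[-1,1]^J$, call $j$ *active* if $|\theta_j|=1$. The distribution $D_\theta$ is a mixture of the following components.

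1. **Signal**, of mass $p$. Choose a uniform block $I$ and independent signs $\zeta_j$ with means $b\theta_j$. Output $(e_0+s^{-1/2}\sum_{j\in I}\zeta_je_j)/\sqrt2$ with label $+1$.
2. **Test component $j$**, of mass $32\alpha/J$, for each $j\le J$. If $j$ is inactive, it is $T(e_j)$. If $j$ is active, it outputs $(e_j,\theta_j)$ with probability $1-t^2$ and $(e_0,+1)$ otherwise. Both versions have second moment $t^2e_0e_0^\top+(1-t^2)e_je_j^\top$.
3. **Filler.** Add each $T(e_j)$ with the mass that brings the diagonal entry of $\Sigma$ at $e_j$ to $\rho$. Add each $T(f_i)$ with the mass that brings the entry at $f_i$ to $p$. Finally, add $(e_0,+1)$ with the mass that brings the entry at $e_0$ to $p$.

**Lemma 7.** The mixture weights are nonnegative, sum to one, and do not depend on $\theta$. Moreover, $D_\theta\in\mathcal D(k,\gamma,0,\Delta)$ for every $\theta\in[-1,1]^J$.

*Proof.* No diagonal contribution to $\Sigma$ depends on $\theta$. At $e_j$, the first two kinds of component contribute at most $p/(2J)+32\alpha/J\le1/(4J)\le\rho$.

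The prescribed diagonal entries sum to $J\rho+kp=1$. The test components and the fillers $T(\cdot)$ contribute to the entry at $e_0$ exactly $t^2/(1-t^2)$ times their total contribution to the other diagonal entries. Before the last filler, the entry at $e_0$ is thus at most $p/2+17\gamma^2\le p$. So all weights are nonnegative. Since all instances are unit vectors, the weights sum to $\operatorname{tr}\Sigma=1$.

Each $f_i$ is an eigenvector with eigenvalue $p$. On the span of $e_0,\dots,e_J$,
$$\Sigma=\rho I+\begin{pmatrix}2\Delta&a\theta^\top\\a\theta&R\end{pmatrix}.$$
Here $R_{ij}=pb^2\theta_i\theta_j/(2J)$ for distinct $i,j$ in a common block, and $R_{ij}=0$ otherwise. By (8) and (9), the absolute row sums of $R$ are at most $2\kappa\le\Delta/20$. By (7), $a\|\theta\|\le\Delta/20$.

By Weyl's inequality and the diagonal entry at $e_0$, the top eigenvalue on this span is $\rho+\mu$ with $2\Delta\le\mu\le2.1\Delta$. All its other eigenvalues are at most $\rho+\Delta/10$. Thus the top eigenvector $w$ on this span and the $f_i$ span the top-$k$ eigenspace, and the gap is at least $1.9\Delta$.

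Since $\mu>\|R\|$, we can write $w=w_0(e_0+z)$ with $w_0>0$ and $\mu z=a\theta+Rz$. This gives $\|z\|_\infty\le a/(1.95\Delta)\le2\gamma$. Hence $\|z\|\le1/30$ and $w_0\ge0.99$. For active $j$,
$$\theta_jz_j\ge\frac{3\gamma\Delta-\gamma\Delta/10}{2.1\Delta}\ge1.3\gamma,$$
so $(e_j,\theta_j)$ has margin at least $\gamma$. Points from $T(\cdot)$ have margin at least $w_0(t-2\gamma)\ge\gamma$. The signal points and $e_0$ have margin at least $w_0(1-\|z\|)/\sqrt2\ge\gamma$. ∎

#### A.3.3 The cost of finding the hidden labels

**Lemma 8.** Suppose that (7) holds, $\alpha\epsilon n\le10^{-4}J$ and $m\le10^{-6}N(J)$. Then $n\ge N(J)/7200$ and $n\ge1/(300\epsilon\gamma\Delta)$.

*Proof.* Draw the coordinates $\theta_j$ independently. Each equals $+1$ with probability $1/4$, equals $-1$ with probability $1/4$, and is otherwise uniform on $(-1,1)$.

Put $g_j(\theta)=\mathbb E_{D_\theta}h(e_j)$. Let $\Gamma_j$ be the value of $g_j$ at $\theta_j=1$ minus its value at $\theta_j=-1$, and let $\bar\Gamma=J^{-1}\sum_j\mathbb E_\theta\Gamma_j$. Every active test point has mass at least $16\alpha/J$, and on average there are $J/2$ of them. Averaging (6) gives $J\bar\Gamma/4\ge J/8$, so

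$$\bar\Gamma\ge1/2.\tag{10}$$

We bound $\bar\Gamma$ from above in three ways.

*Information bound.* Flip $\theta_j$ from $-1$ to $1$ in the signal component only. By convexity and (9), the Kullback–Leibler divergence per example is at most
$$\frac{ps}J\,b\log\frac{1+b}{1-b}\le\frac{3psb^2}{J}=12\kappa.$$
Apply Pinsker's inequality to both samples. Then flip the label of the test point $e_j$, which does not affect the public sample, and apply (5). We obtain

$$\bar\Gamma\le2\sqrt{6(m+n)\kappa}+192\,\alpha\epsilon n/J.\tag{11}$$

*Coupling bound.* By (9), flipping $\theta_j$ changes $D_\theta$ by at most $2a+12\kappa+32\alpha/J$ in total variation. Using Pinsker's inequality for the public sample only, (5) gives

$$\bar\Gamma\le2\sqrt{6m\kappa}+6\epsilon n\,(2a+12\kappa+32\alpha/J).\tag{12}$$

*Fingerprinting bound.* Move from $\theta_j=-1$ to $\theta_j=1$ in three steps. First switch test component $j$ to its inactive version. Then increase $\theta_j$ continuously. Finally switch the component to its active version.

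By (5), each switch changes $\mathbb Eh(e_j)$ by at most $64\alpha(m+3\epsilon n)/J$. During the middle step, $g_j$ is a polynomial in $\theta_j$, and it changes by $\int_{-1}^1\partial_jg_j\,d\theta_j$. The prior has density $1/4$ on $(-1,1)$. Writing $I_0$ for the set of inactive indices, we get

$$\bar\Gamma\le\frac{128\alpha(m+3\epsilon n)}J+\frac4J\,\mathbb E_\theta\sum_{j\in I_0}\partial_jg_j(\theta).\tag{13}$$

Fix $\theta$. If example $l$ comes from the signal component with a block containing $j$, let
$$\psi_{lj}=\frac{b(\zeta_{lj}-b\theta_j)}{1-b^2\theta_j^2},$$
and otherwise let $\psi_{lj}=0$. Differentiating the likelihood of the two samples gives
$$\partial_jg_j=\sum_l\mathbb E[h(e_j)\psi_{lj}]\qquad(j\in I_0).$$
Given the components and blocks of all examples, the variables $\psi_{lj}$ are independent and centred. They satisfy $|\psi_{lj}|\le2b$ and have variance at most $4b^2/3$.

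By Cauchy–Schwarz and (9), the public examples contribute at most $\sqrt{16m\kappa/3}\le\sqrt{6m\kappa}$ to each $\partial_jg_j$.

Now consider a private example $l$. Condition on it being a signal example with a given block $I$ and given signs. Let
$$\varphi(h)=\sum_{j\in I\cap I_0}h(e_j)\psi_{lj},$$
so that $|\varphi|\le2bs$. Let $h'$ be the output when example $l$ is replaced by a fixed example. Applying DP to the positive and negative parts of $\varphi$ gives
$$\mathbb E\varphi(h)\le\mathbb E\varphi(h')+(e^\epsilon-1)\,\mathbb E|\varphi(h')|+4\delta bs.$$
Average over the signs, which are independent of $h'$. The first term vanishes, and $\mathbb E|\varphi(h')|\le b\sqrt{4s/3}$. Also $\delta\sqrt s\le\epsilon\gamma\sqrt J\le\epsilon/60$. The average is therefore at most $3\epsilon b\sqrt s$.

In total, the private examples contribute at most $3\epsilon npb\sqrt s=6\epsilon naJ$ to $\sum_{j\in I_0}\partial_jg_j$. Substituting in (13),

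$$\bar\Gamma\le4\sqrt{6m\kappa}+24\epsilon na+128\alpha(m+3\epsilon n)/J.\tag{14}$$

*Combining the bounds.* By the hypotheses and (8), both $m\kappa$ and $\alpha\epsilon n/J$ are at most $10^{-4}$. From (10) and (11) we get $n\kappa\ge1/200$, so $n\ge N(J)/7200$.

If $\epsilon n\le m$, then (10) and (12) give $1/2\le0.08+12\epsilon na$. If $\epsilon n>m$, then (10) and (14) give $1/2\le0.15+24\epsilon na$. In both cases $\epsilon na\ge1/100$, which is the second claim. ∎

**Conclusion of the proof.** Let $r=10^8\alpha\epsilon n<\gamma^{-2}$. The minimum in Lemma 6 must then equal $K$. Hence $\alpha\epsilon n\ge K/2304$, and in particular $r\ge K$.

Let $J$ be the smallest power of two with $J\ge10^4\alpha\epsilon n$. Then $J\ge4K\ge\max\{k,8\}$ and $J\le r/5000$. So (7) holds and $N(J)\ge N(r)$. If $m<10^{-6}N(r)$, Lemma 8 gives
$$N(r)+\frac1{\epsilon\gamma\Delta}\le7500\,n.$$
This proves the theorem. ∎

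### A.4 Proof of Corollary 3

**Upper bound.** The function $N$ is decreasing, and $N(ur)\le N(r)/u$ for $u\ge1$. Comparing term by term gives
$$N(A(m))\le2m\quad(m\ge1),\qquad N(B)+\frac1{\epsilon\gamma\Delta}\le\frac{3B}{\alpha\epsilon}.$$
Theorem 1(a) with $r=\lceil K+2CL\,A(m)\rceil$ therefore gives $n=\tilde O((K+A(m))/(\alpha\epsilon))$. Theorem 1(b) with $r=\lceil K+B\rceil$ gives $n=\tilde O((K+B)/(\alpha\epsilon))$.

The learner of [5] uses $\tilde O(1/(\alpha\epsilon\gamma^2))$ labelled examples and no public data, on every distribution with margin $\gamma$. It supplies the remaining term of the minimum, and covers the cases in which the chosen $r$ exceeds $\gamma^{-2}$.

**Lower bound.** Put $r=10^8\alpha\epsilon n$. By Theorem 2, either $r\ge\gamma^{-2}$, or $r\ge K$ and one of its two alternatives holds. Solving the first alternative for $r$, term by term, gives $r\ge cA(m)$. Substituting $n\le r/(\alpha\epsilon)$ in the second and solving term by term gives $r\ge cB$. Hence
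$$r\ge c\min\big\{\gamma^{-2},\,K+\min\{A(m),B\}\big\}.\qquad∎$$
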